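# Best of Both Worlds: Drawing the Picking Order First

Claude

*Autonomous unpublished manuscript*

## Abstract

For additive valuations and arbitrary entitlements, Hoefer, Schmalhofer and Varricchio construct a lottery that is ex-ante *weighted envy-free* (WEF) and ex-post weighted envy-free up to one transfer. Each of its outcomes arises from a picking sequence, but the distribution of the sequence depends on the agents' preferences. We ask what is possible if the sequence must be drawn without knowing the preferences, and the agents then pick sincerely. We call such a distribution a *draft*.

With two agents, nothing is lost. With three or more, every ex-ante WEF draft leaves each agent empty-handed with positive probability, however many goods there are. A small ex-ante error removes this obstacle. For every $k\ge2$ and all entitlements, we give a draft that is ex-post weighted envy-free up to $k$ transfers and ex-ante $(1-1/(k-1)^2)$-WEF. Our main result is that an error of order $1/k^2$ is optimal for every fixed vector of four or more entitlements, given sufficiently many goods. For three agents we prove a lower bound of order $1/k^5$. The negative results also hold if each picker may be chosen after observing the earlier picks.

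## 1 Introduction

Taking turns is a common way to divide indivisible goods. An order is announced, and at each turn the designated agent takes her favorite remaining good. Nobody has to report a valuation or a ranking. A well-chosen order leaves little envy, also when the agents have different *entitlements*. Any fixed order favors someone, so the order is often drawn by lot.

*Best of Both Worlds* (BoBW) results ask for lotteries that are fair in expectation (ex-ante) and nearly fair in every realization (ex-post). For additive valuations, Hoefer, Schmalhofer and Varricchio [13] give a lottery that is ex-ante WEF and ex-post WEF(1,1). The latter means that the weighted envy of one agent for another disappears after one good is transferred. Their proof shows that every allocation in the support results from a suitably balanced picking sequence.

Their lottery can therefore be run by drawing an order and letting the agents pick. However, the distribution of the order comes from an eating procedure that reads everyone's ranking, which gives up the main advantage of taking turns. We study the following question.

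> *Which BoBW guarantees are possible if the picking order is drawn from the entitlements alone?*

### 1.1 Our Contribution

A *draft* is a distribution over picking sequences that depends only on the entitlements and the number $m$ of goods. Agents pick sincerely, and valuations are additive unless stated otherwise.

For two agents, a simple draft matches the guarantee of [13]. For three or more, exact ex-ante WEF forces the worst possible ex-post outcome: each agent receives no good at all with positive probability (Theorem 1). Our bound on this probability is exact for three equally entitled agents.

We then determine the trade-off between the two worlds. Theorem 2 gives a draft that is ex-post WEF$(k,k)$, i.e., weighted envy-free up to $k$ transfers, and ex-ante $(1-1/(k-1)^2)$-WEF. For instance, eleven transfers suffice for a factor of $0.99$, for any entitlements and any numbers of agents and goods.

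Theorem 3 shows that this rate is tight. For any fixed entitlements of $n\ge4$ agents and sufficiently many goods, the optimal ex-ante error is
$$\Theta(1/k^2).$$
The proof builds preferences under which the picks of two agents simulate a queue fed by a third. It then compares these preferences with their mirror image. For $n=3$ we only place the error between orders $k^{-5}$ and $k^{-2}$.

Finally, we extend the negative results to adaptive protocols, and the positive result to marginal envy under submodular valuations.

### 1.2 Related Work

Freeman et al. [12] and Aziz [1] combine ex-ante envy-freeness with ex-post envy-freeness up to one good. The weighted result is due to Hoefer et al. [13] and, independently, Aziz et al. [2]. Lin et al. [14] extend it to mixed manna. All these lotteries are computed from the preferences.

The closest earlier work analyzes particular drafts for equal entitlements. Bogomolnaia and Moulin [3] show that random serial dictatorship can create ex-ante envy among three agents. Our profiles for Theorem 1, and for the three-agent case of Theorem 3, generalize their example. Freeman et al. [12] observe the same failure for randomized round-robin. Feldman et al. [11] bound the ex-ante factor of random serial dictatorship by $1/\sqrt2$. Connor et al. [9] prove the matching guarantee and also study randomized round-robin. In contrast, we optimize over all drafts. For $n\ge3$, we know of no earlier draft whose ex-ante factor approaches $1$ with an ex-post guarantee independent of $m$, even for equal entitlements.

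Bouveret and Lang [4] study picking sequences as elicitation-free protocols, and Chernulich and Yenmez [8] characterize them axiomatically. Prefix conditions for weighted fairness are due to Chakraborty et al. [6, 7]. For chores, Feige and Huang [10] obtain ex-ante envy-freeness for risk-averse agents, which amounts to considering identical valuations. The obstacles we find arise only when rankings differ.

## 2 Preliminaries

There is a set $\mathcal N$ of $n$ agents and a set $\mathcal G$ of $m$ goods. Agent $i$ has an entitlement $w_i>0$, where $\sum_iw_i=1$, and we write $w_{\min}=\min_iw_i$. She has a nonnegative additive valuation $v_i$ and a strict ranking of the goods consistent with it. A *profile* lists the rankings of all agents. A *top set* of $i$ is a nonempty initial segment of her ranking.

### 2.1 Weighted Fairness Notions

**Definition 1.** For an integer $k\ge1$, an allocation $(A_1,\dots,A_n)$ is *WEF$(k,k)$* if for all $i\ne j$ there is $B\subseteq A_j$ with $|B|\le k$ and
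$$\frac{v_i(A_i\cup B)}{w_i}\ge\frac{v_i(A_j\setminus B)}{w_j}.$$

**Definition 2.** For $\varepsilon\in[0,1]$, a random allocation is *ex-ante $(1-\varepsilon)$-WEF* if for all $i\neq j$,
$$\frac{\mathbb E[v_i(A_i)]}{w_i}\ge(1-\varepsilon)\frac{\mathbb E[v_i(A_j)]}{w_j}.$$
For $\varepsilon=0$ it is *ex-ante WEF*.

### 2.2 Picking Sequences and Drafts

Under a picking sequence $\pi\in\mathcal N^m$, agent $\pi_t$ takes her highest-ranked available good in step $t$. A *draft* is a probability distribution on $\mathcal N^m$. It has an ex-ante or ex-post property if the resulting lottery has that property for all valuations and consistent rankings.

For $S\subseteq\mathcal G$, let $X_i(S)=|A_i\cap S|/w_i$. Given a prefix of $\pi$, let $t_i$ denote the number of picks of $i$ in it. If $S$ is a top set of $i$, the prefix that ends when $S$ is exhausted satisfies
$$|A_i\cap S|=t_i\qquad\text{and}\qquad|A_j\cap S|\le t_j.\tag{1}$$

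The next lemma reduces both fairness notions to counting. Part (a) adapts the prefix condition of [7, 13].

**Lemma 1.**

(a) *A draft is ex-post WEF$(k,k)$ if and only if $(t_i+k)/w_i\ge(t_j-k)/w_j$ for all $i,j$ and every prefix of every sequence in its support.*

(b) *A draft is ex-ante $(1-\varepsilon)$-WEF if and only if $\mathbb E[X_i(S)]\ge(1-\varepsilon)\mathbb E[X_j(S)]$ for every profile, all $i,j$, and every top set $S$ of $i$.*

*Proof.* The valuation $v_i$ is a nonnegative combination of the functions $A\mapsto|A\cap S|$, where $S$ ranges over the top sets of $i$. Conversely, each such function is a limit of tie-free valuations that induce the same ranking. This gives (b). With identical rankings, it also gives necessity in (a).

For sufficiency in (a), let $B$ consist of the $\min\{k,|A_j|\}$ goods of $A_j$ that $i$ ranks highest. It suffices to check Definition 1 for each function $|\cdot\cap S|$. If $|A_j\cap S|\le k$, the right-hand side is zero. Otherwise $|B\cap S|=k$, and the inequality follows from (1). ∎

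Applying (b) in both directions shows that, whenever $S$ is a top set of both $i$ and $j$,
$$\bigl|\mathbb E[X_i(S)-X_j(S)]\bigr|\le\frac{\varepsilon|S|}{\min\{w_i,w_j\}}.\tag{2}$$
Our negative results use ex-ante fairness only through (2).

## 3 Additive Valuations with Entitlements

### 3.1 Exact Ex-ante WEF

For two agents, systematic sampling [15] suffices.

**Proposition 1.** *For $n=2$, some draft is ex-ante WEF and ex-post WEF$(1,1)$.*

*Proof.* Draw $U$ uniformly from $[0,1)$. For every $t$, give agent 1 exactly $\lfloor w_1t+U\rfloor$ of the first $t$ picks. In a prefix of length $t$, both agents have $|t_i-w_it|<1$ and $\mathbb E[t_i]=w_it$. The first property gives WEF$(1,1)$.

Let $S$ be a top set of $i$. All her picks in the first $|S|$ steps lie in $S$, so $\mathbb E|A_i\cap S|\ge w_i|S|$. Hence $\mathbb E|A_j\cap S|\le w_j|S|$, and Lemma 1(b) applies. ∎

With a third agent, the answer changes completely.

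**Theorem 1.** *Let $n\ge3$. In every ex-ante WEF draft, every agent $i$ satisfies*
$$\Pr[A_i=\emptyset]\ \ge\ (1-w_i)\left(\frac{w_{\min}}{w_i+w_{\min}}\right)^{m-1}.$$

For a pair $i\ne j$, call the other agents *outsiders*. Consider only the picks made by $i$ or $j$. Set $\xi_s=1/w_i$ if the $s$-th of these is made by $i$, and $\xi_s=-1/w_j$ if it is made by $j$. If there is no $s$-th such pick, set $\xi_s=0$. We show that after an outsider's pick, the next pick within the pair must be unbiased, even if $i$ is far behind.

**Lemma 2.** *Let $b\ge0$, $r\ge1$ and $b+r\le m$. Let $F_{b,r}$ be the event that the first $b+r$ picks consist of $b$ picks of $j$ and $r$ picks of outsiders, the last one by an outsider. Every ex-ante WEF draft satisfies $\mathbb E[\mathbf 1_{F_{b,r}}\,\xi_{b+1}]=0$.*

*Proof.* Fix a set $S$ of $s=b+1$ goods and a good $z\in S$. At least $r-1$ goods lie outside $S$. For $p\in\{0,\dots,b\}$, consider the following profile.

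- Agent $i$ ranks $S$ on top, with $z$ in position 1.
- Agent $j$ ranks $S$ on top, with $z$ in position $p+1$.
- The outsiders share one ranking: first $r-1$ goods outside $S$, then $z$, then the other goods outside $S$, and finally $S\setminus\{z\}$.

The good $z$ is taken at the earliest of $i$'s first pick, $j$'s $(p+1)$-th pick, and the outsiders' $r$-th pick. Let $E_p$ be the event that the last of these comes first.

We claim that
$$X_i(S)-X_j(S)=\xi_1+\dots+\xi_s-\mathbf 1_{E_p}\xi_s.\tag{3}$$
If no outsider takes a good of $S\setminus\{z\}$, then the pair obtains goods of $S$ in exactly its first $s-\mathbf 1_{E_p}$ picks, and (3) holds. Otherwise, an outsider takes such a good when only goods of $S$ remain. Then all picks of the pair, earlier and later, lie in $S$. There are fewer than $s-\mathbf 1_{E_p}$ of them, so (3) holds again.

If the outsiders instead rank all of $S$ last, the same argument gives $X_i(S)-X_j(S)=\xi_1+\dots+\xi_s$. By (2), both expressions have expectation zero. Hence $\mathbb E[\mathbf 1_{E_p}\xi_s]=0$. Setting $E_{-1}=\emptyset$, we have $\mathbf 1_{F_{b,r}}=\mathbf 1_{E_b}-\mathbf 1_{E_{b-1}}$, and the lemma follows. ∎

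*Proof of Theorem 1.* Let $H_t$ be the event that $i$ makes none of the first $t$ picks. Applying (2) to a common favorite good gives $\Pr[H_1]=1-w_i$.

Fix $1\le t<m$ and $j\ne i$. The event $H_t\cap\{\pi_t\ne j\}$ is the disjoint union of the events $F_{b,t-b}$ for $0\le b<t$. On $F_{b,t-b}$, we have $\xi_{b+1}=1/w_i$ if $\pi_{t+1}=i$, and $\xi_{b+1}\ge-1/w_{\min}$ otherwise. Lemma 2 yields
$$\frac{\Pr[H_t,\ \pi_t\ne j,\ \pi_{t+1}=i]}{w_i}\le\frac{\Pr[H_{t+1},\ \pi_t\ne j]}{w_{\min}}.$$
Sum over $j\ne i$. Each sequence in $H_t$ satisfies $\pi_t\neq j$ for exactly $n-2>0$ such agents. Therefore
$$\frac{\Pr[H_t]-\Pr[H_{t+1}]}{w_i}\le\frac{\Pr[H_{t+1}]}{w_{\min}},$$
and the theorem follows by induction. ∎

**Example 1 (The bound is attained).** Take three agents with equal entitlements. Choose the first picker uniformly, and each later picker uniformly among the two agents who did not just pick. Then $\Pr[A_i=\emptyset]=\frac23\cdot2^{-(m-1)}$, which is the bound of Theorem 1.

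To see that this draft is ex-ante WEF, fix $i,j$ and a top set $S$ of $i$ with $s$ goods. Let $K$ count the goods of $S$ taken so far by the outsider, and stop when $t_i+t_j+K=s$. The set $S$ is not exhausted earlier. Hence $|A_i\cap S|\ge t_i$ and $|A_j\cap S|\le s-t_i-K=t_j$, so
$$X_i(S)-X_j(S)\ge\sum_{u=1}^s\xi_u\bigl(1-\mathbf 1\{K>s-u\}\bigr).$$
If $K$ comes to exceed $s-u$, it does so at an outsider's pick that precedes the pair's $u$-th pick. At the start, and after any outsider's pick, the future is symmetric in $i$ and $j$. Every summand thus has expectation zero. ■

### 3.2 Ex-ante $(1-\varepsilon)$-WEF, Ex-post WEF$(k,k)$

**Theorem 2.** *For all entitlements, all $m$ and every integer $k\ge2$, some draft is ex-post WEF$(k,k)$ and ex-ante $\bigl(1-\frac1{(k-1)^2}\bigr)$-WEF.*

Each agent gets a clock that rings at random until she is too far from her share of turns. From then on it rings regularly. The accumulated deviation is never corrected.

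**Algorithm ClockDraft.**

1. Take independent Poisson processes $P_i$ of rate $w_i$. Set $M_i(u)=P_i(u)-w_iu$ and $\sigma_i=\inf\{u:|M_i(u)|\ge k-1\}$.
2. Clock $i$ rings at the jumps of $P_i$ in $[0,\sigma_i]$, and then at the times $\sigma_i+r/w_i$ for $r=1,2,\dots$
3. Sort all rings by time, breaking ties by index. The owners of the first $m$ rings form $\pi$.

**Lemma 3.** *Almost surely, every prefix ending at time $u$ satisfies $|t_i-w_iu|\le k$ for all $i$. If a prefix ends at a stopping time $\tau$ of the joint process $(P_1,\dots,P_n)$, then*
$$\Bigl(1-\frac1{(k-1)^2}\Bigr)\mathbb E[\tau]\ \le\ \frac{\mathbb E[t_i]}{w_i}\ \le\ \mathbb E[\tau].$$
*The empty prefix is taken to end at time $0$.*

*Proof.* By independence, almost surely no Poisson ring coincides with a ring of another clock. A prefix ending at time $u$ therefore contains all Poisson rings up to and including time $u$, and all regular rings before $u$. This gives
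$$M_i(u\wedge\sigma_i)-\mathbf 1\{\sigma_i\le u\}\ \le\ t_i-w_iu\ \le\ M_i(u\wedge\sigma_i).\tag{4}$$
The process $M_i$ decreases continuously and jumps upward by 1. So $-(k-1)\le M_i(u\wedge\sigma_i)\le k$, which proves the first claim. Summing over the agents also shows $\tau\le m+nk$.

Both $M_i(u)$ and $M_i(u)^2-w_iu$ are martingales in the joint filtration. Optional stopping gives $\mathbb E[M_i(\tau\wedge\sigma_i)]=0$ and
$$(k-1)^2\Pr[\sigma_i\le\tau]\le\mathbb E[M_i(\tau\wedge\sigma_i)^2]=w_i\,\mathbb E[\tau\wedge\sigma_i]\le w_i\,\mathbb E[\tau].$$
Taking expectations in (4) proves the second claim. ∎

*Proof of Theorem 2.* Every prefix ending at time $u$ satisfies $(t_i+k)/w_i\ge u\ge(t_j-k)/w_j$. Lemma 1(a) gives the ex-post guarantee.

Now fix a profile and a top set $S$ of $i$. The time $\tau$ at which $S$ is exhausted is a stopping time. By (1) and Lemma 3, $\mathbb E[X_i(S)]\ge(1-(k-1)^{-2})\mathbb E[\tau]$ and $\mathbb E[X_j(S)]\le\mathbb E[\tau]$. Lemma 1(b) completes the proof. ∎

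### 3.3 Tightness of the Ex-ante Guarantee

Our main result is the following lower bound.

**Theorem 3.** *For every vector of $n\ge3$ entitlements there are $c,C>0$ such that the following holds for every $k\ge1$ and every draft that is ex-ante $(1-\varepsilon)$-WEF and ex-post WEF$(k,k)$.*

(a) *If $n\ge4$ and $m\ge Ck^2$, then $\varepsilon\ge c/k^2$.*

(b) *If $n=3$ and $m\ge Ck^3$, then $\varepsilon\ge c/k^5$.*

*For equal entitlements, $c$ does not depend on $n$.*

**Active Agents.** Fix such a draft. Call agents $1,\dots,\min\{n,4\}$ *active*. Rescale all entitlements so that the active ones sum to 1, which affects neither fairness notion. Let $w$ be the smallest active entitlement. In this subsection, $O(\cdot)$ and $\Omega(\cdot)$ hide constants that depend only on $w$.

Fix an integer $T\ge1$. By Lemma 1(a), a prefix with at most $T$ active picks has at most
$$P=\sum_{b\text{ inactive}}\bigl\lceil k+w_b(T+k)/w\bigr\rceil$$
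inactive picks. We assume $m\ge2T+P$, so every sequence in the support has at least $T$ active picks. In all profiles below, the inactive agents rank $P$ reserved goods first. They then play no role during the first $T$ active picks, and $2T$ goods are left for our constructions.

From now on, *steps* $t=1,\dots,T$ refer to active picks only. Let $N_i(t)$ count the picks of $i$ in the first $t$ steps, and set
$$y_i(t)=\frac{N_i(t)}{w_i},\qquad\Phi_{ij}=y_i-y_j,\qquad D=\frac{2k}{w}.$$
Lemma 1(a) and the identity $t=\sum_{i\text{ active}}w_iy_i(t)$ imply
$$|\Phi_{ij}(t)|\le D\qquad\text{and}\qquad|y_i(t)-t|\le D.\tag{5}$$

**Queues.** Fix a real number $R\ge1/w$. For active $i\ne j$, call the other active agents the *servers* of the pair. Define a queue length $q_{ij}$, starting at $q_{ij}(0)=0$, as follows.

- In a step of $i$, it increases by $1/w_i$.
- In a step of $j$, it does not change.
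- In a step $t$ of a server, it decreases by $d_{ij}(t)=\min\{R,q_{ij}(t-1)\}$.

In steps of $i$ or $j$, set $d_{ij}(t)=0$. The total service up to step $t$ is $z_{ij}(t)=y_i(t)-q_{ij}(t)$.

The queues stay short. Let $\ell$ be a server, and let $t_0\le t$ be the last index with $q_{ij}(t_0)=0$. Every step of $\ell$ in $(t_0,t]$ removes $R\ge1/w_\ell$, so
$$0\le q_{ij}(t)\le\Phi_{i\ell}(t)-\Phi_{i\ell}(t_0)\le2D.\tag{6}$$

We compare the two queues of a pair through $\delta_{ij}=d_{ij}-d_{ji}$. Lemmas 4 and 5 show that ex-ante fairness forces them to be served at nearly the same times. Lemma 6 shows that, with four agents, no sequence achieves this for all pairs.

**Lemma 4.** $\ \Bigl|\mathbb E\sum_{t=1}^T\Phi_{ij}(t)\,d_{ij}(t)\Bigr|=O(R\varepsilon T^2+Rk+k^2)$.

*Proof.* For $s\le T$, take goods $S=\{g_1,\dots,g_s\}$ and $T$ further goods $e_1,\dots,e_T$, called *decoys*. The ranking of $i$ begins with $g_1,\dots,g_s$. The ranking of $j$ begins with $g_s,\dots,g_1$. The servers share a ranking that begins with a merge of the lists $g_1,\dots,g_s$ and $e_1,\dots,e_T$. Thus $j$ consumes $S$ from the right, while $i$ and the servers consume it from the left.

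We use three kinds of merge. Each has a counter $L(t)$ that depends on the picking sequence but not on $s$. It starts at 0, has increments in $\{0,1\}$, and counts the goods taken from $S$ until $S$ is exhausted.

*Summing over $s$.* Suppose that the values of $L(T)$ on the support of the draft differ by at most $V$, and let $L_0$ be the smallest. For $s\le L(T)$, the set $S$ is exhausted in step $\tau_s=\min\{t:L(t)=s\}$, and $X_i(S)-X_j(S)=\Phi_{ij}(\tau_s)$. Moreover,
$$\sum_{t=1}^T\Phi_{ij}(t)\bigl(L(t)-L(t-1)\bigr)=\sum_{s=1}^{L(T)}\Phi_{ij}(\tau_s).$$
Apply (2) to each term with $s\le L_0$, and (5) to the at most $V$ other terms. This gives
$$\Bigl|\mathbb E\sum_{t=1}^T\Phi_{ij}(t)\bigl(L(t)-L(t-1)\bigr)\Bigr|\le\frac{\varepsilon T^2}{w}+DV.\tag{7}$$

*Decoys last or first.* If the servers rank all decoys after $S$, the counter is $L'(t)=t$, and $V=0$. If they rank all decoys before $S$, it is $L''(t)=N_i(t)+N_j(t)$, and we may take $V=2D$.

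*Decoys interleaved.* Let $\rho=Rw_i$ and $\gamma\in[0,1)$. The servers rank $e_h$ above $g_{x+1}$ if and only if
$$x\ge h\rho-\gamma(\rho+1).$$
This threshold increases with $h$, so it defines a merge.

Let $N_0(t)$ count the servers' picks, and let $J(t)$ count the decoys taken. Consider a server step $t$ while $S$ is not yet exhausted. The next decoy is $e_h$ with $h=J(t-1)+1$. The number of goods already taken from the left is $x=N_i(t)+N_0(t)-h$. So the server takes the decoy exactly if
$$h\le\frac{N_i(t)+N_0(t)}{\rho+1}+\gamma.$$
The right-hand side is nondecreasing in $t$. Hence, in server steps,
$$J(t)=\min\Bigl\{J(t-1)+1,\ \Bigl\lfloor\frac{N_i(t)+N_0(t)}{\rho+1}+\gamma\Bigr\rfloor\Bigr\}.$$

Now define $Z(t)=(N_0(t)+w_iz_{ij}(t))/(\rho+1)$. In a server step, $z_{ij}(t)=\min\{z_{ij}(t-1)+R,\ y_i(t)\}$, and therefore
$$Z(t)=\min\Bigl\{Z(t-1)+1,\ \frac{N_i(t)+N_0(t)}{\rho+1}\Bigr\}.$$
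Neither $J$ nor $Z$ changes in other steps. By induction, $J(t)=\lfloor Z(t)+\gamma\rfloor$ until $S$ is exhausted. The counter for this merge is thus
$$L_\gamma(t)=t-\lfloor Z(t)+\gamma\rfloor.$$
We have $(\rho+1)Z(T)=T-N_j(T)-w_iq_{ij}(T)$. By (5) and (6), this varies by at most $2D(w_j+w_i)\le2D$. So we may take $V=1+2D/(\rho+1)$.

*Combining the counters.* Since $\int_0^1\lfloor Z+\gamma\rfloor\,d\gamma=Z$, we have
$$w_i\,z_{ij}=\rho L'+L''-(\rho+1)\int_0^1L_\gamma\,d\gamma.$$
The increments of $z_{ij}$ are the numbers $d_{ij}(t)$. Applying (7) to each counter yields
$$w_i\Bigl|\mathbb E\sum_{t=1}^T\Phi_{ij}(t)d_{ij}(t)\Bigr|\le\frac{2(\rho+1)\varepsilon T^2}{w}+4D^2+(\rho+1)D.$$
As $\rho+1\le2R$, the lemma follows. ∎

**Lemma 5.** $\ \mathbb E\sum_{t=1}^T\delta_{ij}(t)^2=O(R\varepsilon T^2+Rk+k^2)$.

*Proof.* Let $U=z_{ij}-z_{ji}$. Its increments are $\delta_{ij}(t)$, and $\Phi_{ij}=U+q_{ij}-q_{ji}$.

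If $\delta_{ij}(t)>0$, then $t$ is a server step with $d_{ji}(t)<R$, so $q_{ji}(t)=0$. Symmetrically, $\delta_{ij}(t)<0$ implies $q_{ij}(t)=0$. Hence $(q_{ij}(t)-q_{ji}(t))\,\delta_{ij}(t)\ge0$ in every step, and
$$\sum_t\Phi_{ij}(t)\delta_{ij}(t)\ \ge\ \sum_tU(t)\delta_{ij}(t)\ =\ \frac12U(T)^2+\frac12\sum_t\delta_{ij}(t)^2.$$
The left-hand side equals $\sum_t\Phi_{ij}(t)d_{ij}(t)+\sum_t\Phi_{ji}(t)d_{ji}(t)$. Apply Lemma 4 to both sums. ∎

**Lemma 6.** *Suppose there are four active agents, $R=24/w$ and $T\ge13D$. Then every sequence in the support satisfies*
$$\sum_{j=2}^4\sum_{t=1}^T\delta_{1j}(t)^2\ge\frac T{12}.$$

*Proof.* Consider one more queue $q$, which is fed by agent 1 and served by all of $2,3,4$ according to the same rules. Let $d(t)$ be its service in step $t$. By induction, $q\le q_{1j}$ for $j=2,3,4$. So (5) and (6) give
$$\sum_td(t)=y_1(T)-q(T)\ge T-3D.\tag{8}$$

Write $\{2,3,4\}=\{h,j,\ell\}$. Agent $h$ is a server of both $\{1,j\}$ and $\{1,\ell\}$. In each of her steps, therefore,
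$$d(t)\le\min\{d_{1j}(t),d_{1\ell}(t)\}\le\min\{d_{j1}(t),d_{\ell1}(t)\}+|\delta_{1j}(t)|+|\delta_{1\ell}(t)|.\tag{9}$$

The queues $q_{j1}$ and $q_{\ell1}$ can rarely be served together, because $j$ and $\ell$ each serve the other's queue. To make this precise, follow $\mu=\min\{q_{j1},q_{\ell1}\}$.

- In a step of agent 1, it does not change.
- In a step of $h$, it decreases by exactly $\min\{d_{j1}(t),d_{\ell1}(t)\}$.
- In a step of $j$, it increases by at most $1/w$. It can increase only if $q_{\ell1}(t)>0$, in which case $d_{\ell1}(t)=R$. So the increase is at most $d_{\ell1}(t)/24$.
- In a step of $\ell$, it likewise increases by at most $d_{j1}(t)/24$.

The total service of each queue is at most $T+D$. Since $\mu$ starts at 0 and stays nonnegative, its total decrease in the steps of $h$ is at most $(T+D)/12$.

Sum (9) over the steps of $h$ and over the three choices of $h$. Together with (8), this gives
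$$\sum_{j=2}^4\sum_{t=1}^T|\delta_{1j}(t)|\ \ge\ T-3D-\frac{T+D}4\ \ge\ \frac T2.$$
The sum has $3T$ terms, so the claim follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.* **(a)** By Lemmas 5 and 6, there is an integer $K\ge13/w$, depending only on $w$, such that
$$T\le K(\varepsilon T^2+k^2)$$
whenever $T\ge13D$ and $m\ge2T+P$. Choose $T=2Kk^2$. Then $T\ge13D$, and $2T+P\le Ck^2$ for a constant $C$ depending only on the entitlements. We obtain $\varepsilon\ge1/(4K^2k^2)$. For equal entitlements, $w=1/4$ for every $n\geq4$.

**(b)** All three agents are active and $P=0$. Take $R=2D$ and $T\ge16D$. By (6), each server step empties both queues of its pair. By (5), no agent makes more than $2D$ consecutive picks.

Call $t\le T/2$ a *change* if $\pi_t\ne\pi_{t+1}$. Every sequence in the support has $\Omega(T/k)$ changes. At a change, the sequence reads $j,\ell,\dots,\ell$, followed by an agent other than $\ell$ no later than step $T$. Call the change a *return* if that agent is $j$, and an *advance* if it is the third agent $i$.

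In a return, the first step of $j$ empties $q_{\ell i}$ and $q_{i\ell}$. Only $q_{\ell i}$ is fed before her next step, so $\delta_{\ell i}\ge1$ in that step. Different returns end in different steps. By Lemma 5, the expected number of returns is $O(k\varepsilon T^2+k^2)$.

To bound the advances, fix $t\le T/2$ and the roles $i,j,\ell$. Let all agents rank $g_1,\dots,g_{t-1}$ first. Agent $i$ continues with two further goods $a,b$. Agent $\ell$ continues with $a$ and ranks $b$ last. Agent $j$ continues with $b,a$ in a first profile and with $a,b$ in a second. In both profiles, $S=\{g_1,\dots,g_{t-1},a,b\}$ is a top set of $i$ and $j$.

The values $X_i(S)$ and $X_j(S)$ agree in the two profiles unless $\pi_t=j$ and $\pi_{t+1}=\ell$. In that case, the last good of $S$ goes to $\ell$ in the first profile, and to the next picker other than $\ell$ in the second. Applying (2) to both profiles gives
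$$\left|\frac{\Pr[\text{advance }j,\ell,\dots,\ell,i\text{ at }t]}{w_i}-\frac{\Pr[\text{return }j,\ell,\dots,\ell,j\text{ at }t]}{w_j}\right|\le\frac{2\varepsilon T}{w}.$$
Summing over $t$ and the roles, the expected number of advances is also $O(k\varepsilon T^2+k^2)$.

Hence $T/k\le K(k\varepsilon T^2+k^2)$ for an integer $K\ge16/w$ depending only on $w$. The choice $T=2Kk^3$ is admissible when $m\ge4Kk^3$, and it yields $\varepsilon\ge1/(4K^2k^5)$. ∎

## 4 Extensions

### 4.1 Adaptive Protocols

An *adaptive protocol* chooses each picker, possibly at random, as a function of the earlier pickers and the goods they took. It has no other access to the preferences. This additional information does not help in the worst case.

**Proposition 2.** *If an adaptive protocol is ex-ante $(1-\varepsilon)$-WEF and ex-post WEF$(k,k)$, then so is some draft with the same entitlements and number of goods. Hence Theorem 3 holds for adaptive protocols. If $n\geq3$ and the protocol is ex-ante WEF, then for each agent the bound of Theorem 1 holds at some profile.*

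*Proof.* Relabel the goods by a uniformly random permutation hidden from the protocol, and then run it. The result is a mixture of runs on relabeled instances, so it keeps all the stated guarantees.

Condition on the pickers so far, the labels of their goods, and the next picker. The good she takes is determined, and its label is uniform among the unused labels. By induction, the joint distribution of pickers and labels does not depend on the profile. The distribution of the picking sequence is therefore a draft.

If the protocol is ex-ante WEF, Theorem 1 applies to this draft. Its bound then holds for at least one relabeling. ∎

### 4.2 Submodular Valuations

Beyond additive valuations, ex-ante WEF and ex-post WEF$(1,1)$ can conflict even with full information [13]. We therefore use *marginal* envy, introduced by Caragiannis et al. [5] and adapted to entitlements by Montanari et al. [16]. Write $v_i(B\mid A)=v_i(A\cup B)-v_i(A)$.

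**Theorem 4.** *Let the valuations be normalized, monotone and submodular, and let each picker take an available good of largest marginal value, with fixed tie-breaking. For $k\geq 2$ and all $i\ne j$, ClockDraft satisfies*
$$\frac{\mathbb E[v_i(A_i)]}{w_i}\ge\Bigl(1-\frac1{(k-1)^2}\Bigr)\frac{\mathbb E[v_i(A_j\mid A_i)]}{w_j}.$$
*Moreover, in every allocation of its support there is $B\subseteq A_j$ with $|B|\le k$ and*
$$\frac{v_i(A_i\cup B)}{w_i}\ge\frac{v_i(A_j\setminus B\mid A_i\cup B)}{w_j}.$$

*Proof.* List the goods of $A_i$ in the order in which they were picked. Append the goods of $A_j$ greedily, always choosing one of largest marginal value for $i$. Let $f(g)$ be the marginal value of $g$ over its predecessors in this list. By submodularity, $f$ is nonincreasing along $A_j$. Let $B$ consist of the first $\min\{k,|A_j|\}$ goods of $A_j$.

For $\theta>0$, take the shortest prefix of $\pi$ after which no available good has marginal value above $\theta$ for $i$. It ends at a stopping time. The largest marginal value available to $i$ never increases. Hence $S_\theta=\{g\in A_i\cup A_j:f(g)>\theta\}$ satisfies (1) for this prefix. Lemma 3 and the case distinction in Lemma 1(a) now give
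$$\mathbb E[X_i(S_\theta)]\ge\Bigl(1-\frac1{(k-1)^2}\Bigr)\mathbb E[X_j(S_\theta)],\qquad\frac{|(A_i\cup B)\cap S_\theta|}{w_i}\ge\frac{|(A_j\setminus B)\cap S_\theta|}{w_j}.$$
Integrating over $\theta$ turns each count into a sum of values $f(g)$. These sums telescope to the quantities in the theorem. ∎

## 5 Conclusions and Future Work

With three or more additive agents, the lottery of [13] cannot be replaced by a picking order drawn in advance. Exact ex-ante WEF would then force each agent to risk receiving nothing. For fixed entitlements of at least four agents and sufficiently many goods, the best ex-ante error compatible with WEF$(k,k)$ is $\Theta(1/k^2)$.

We have not determined the rate for three agents. Lemma 6 fails there, since under cyclic round-robin with equal entitlements the two queues of each pair are served together after the first round. Our lower-bound constant also depends on the entitlements, and the optimal factor for small $k$ remains open. Finally, it would be interesting to know whether exact ex-ante WEF and ex-post WEF$(1,1)$ can be recovered for unequal entitlements when each agent reveals only her few favorite remaining goods.
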